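# Learning No More Quickly When Irrelevant Attributes Abound: Sharp Mistake Bounds for Efficient Learning of Counting Rules under Sparse LPN

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mistake bounds, irrelevant attributes, linear-threshold algorithms, computational lower bounds, learning parity with noise

**Abstract.** A counting rule classifies an instance by the numbers of active attributes in a few unknown sets, each containing $k$ of the $n$ attributes. For every fixed rule with finite domain we determine the leading constant in the best mistake bound of an efficient deterministic learner. The lower bounds assume quasi-polynomial hardness of sparse learning parity with noise (LPN), and require $k$ and $n/k$ to be at least $\exp((\ln n)^{0.9})$. For a linearly separable rule the best bound is asymptotic to $k\ln(n/k)$ divided by an explicit capacity, and a variant of WINNOW attains it. For any other rule, no efficient learner achieves $O(k\ln(n/k))$. Under the same conditions, with $r$ and $1/\delta$ at most a small power of $\ln n$, WINNOW's factor $r$ for $r$-of-$k$ threshold functions and its factor $1/\delta^2$ for separation $\delta$ are both necessary. The learner's hypotheses may have any form.

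## 1. Introduction

Littlestone (1988) analyzed two ways to learn a function that depends on $k$ of $n$ attributes. The halving algorithm makes about $k\log_2(n/k)$ mistakes on the classes he considered, but it must keep track of every candidate function. WINNOW is fast, but its bounds are larger. The extra factor is about $1.885$ for disjunctions, of order $r$ for $r$-of-$k$ threshold functions, and of order $1/\delta^2$ for functions with separation $\delta$. Littlestone remarked that he had no comparable lower bound for $r$-of-$k$ functions. He also asked whether efficient algorithms can close the gap that opens as $\delta$ shrinks.

When all attributes may be relevant, Maass and Turán (1994) closed that gap to a logarithmic factor. We consider the case in which most attributes are irrelevant, with $k$ and $n/k$ both at least $\exp((\ln n)^{0.9})$. Our lower bounds assume that sparse linear equations with noise are pseudorandom against circuits of quasi-polynomial size.

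Our main result covers every fixed *counting rule* with finite domain. Such a rule may be any function of the numbers of active attributes of several types. We attach a capacity to each rule and show that it determines the best mistake bound of efficient deterministic learners, including the leading constant. The capacity is positive exactly when the rule is linearly separable. Thus linear separability, which looks like a limitation of WINNOW's hypotheses, limits every efficient learner. The same argument shows that the factors $r$ and $1/\delta^2$ are necessary when these parameters grow as a small power of $\ln n$. Up to a constant factor, those two bounds also hold for randomized learners and for learning from random examples.

The proof has two main parts. First we turn sparse noisy equations into many pseudorandom guesses about a hidden assignment. A guess of $s$ bits is entirely right with probability $2^{-o(s)}$. Each guess then supplies the values of one attribute, and some of the correct guesses form the target. Second, an adversary hides each of these attributes among decoys. It runs a form of WINNOW to track what the learner could know, and it forces a mistake in every trial.

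Earlier gaps of this kind concern other problems. Servedio (2000) constructed classes from one-way functions for which attribute-efficient learning is hard. Daniely, Linial, and Shalev-Shwartz (2013) treated agnostic learning over sparse instances. Buhai, Ding, and Tiegel (2024) and Kelner et al. (2024) obtained gaps for sparse regression from a conjecture about sparse principal components. Coja-Oghlan et al. (2022) found sharp thresholds for low-degree polynomials in group testing. Sabato et al. (2015) proved lower bounds of WINNOW's form for weight vectors of bounded sum, which may have many more than $k$ nonzero entries. For $r$-of-$k$ functions and arbitrary efficient learners, we know of no published lower bound above order $k\log(n/k)$.

Several ideas are borrowed. The passage from parities to guesses goes back to Feige (2002). Strong hardness of this kind, on uniformly random hypergraphs, was taken as a hypothesis by Alon et al. (2011) and by Barak, Kindler, and Steurer (2013). We derive a version of it on structured hypergraphs, by iterating the standard additive encoding of a parity (see Applebaum, Ishai, & Kushilevitz, 2006). The plans of Section 5 resemble the partition systems of Feige (1998). The potential function in our upper bound is standard (Littlestone, 1989; Auer & Warmuth, 1998).

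## 2. The setting

In each trial the learner receives an instance $x\in\{0,1\}^n$, predicts its label, and is then told the label. We call a learner *efficient* if, during the first $n^2$ trials, its prediction is computed from the past examples and the current instance by a circuit of size $n^{O(1)}$. This includes all polynomial-time algorithms. Learners are deterministic unless we say otherwise.

Throughout, $\ell=\ln n$, and inequalities are asserted for sufficiently large $n$. We call $k$ *admissible* if $\min(k,n/k)\ge\exp(\ell^{0.9})$. For example, $k=\lfloor n^a\rfloor$ is admissible for each fixed $0<a<1$.

**Definition 1** A *counting rule* is a pair of disjoint, finite, non-empty sets $Y_0,Y_1\subseteq\mathbb Z_{\ge0}^q$. A target consists of disjoint sets $S_1,\dots,S_q$ of $k$ attributes each. The *count vector* of $x$ has coordinates $\sum_{i\in S_j}x_i$. An instance has label $y$ if its count vector lies in $Y_y$. Instances with other count vectors are not presented.

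A lower bound for a rule also applies to every total function that extends it. For every rule, the halving algorithm makes at most $qk\log_2(en/k)$ mistakes.

**Assumption 1 (sparse LPN)** There are integers $d\ge3$ and $d'\ge2$ with the following property. For every large $m$ there is a distribution of matrices $\mathbf M$ over $\mathbb F_2$, with $m$ rows, at most $m^{1-1/d'}$ columns, and $d$ ones per row, such that no circuit of size $m^{\ln m}$ distinguishes
$$(\mathbf M,\ \mathbf M\sigma+\xi)\qquad\text{from}\qquad(\mathbf M,\ \text{a uniform vector})$$
with advantage above $m^{-\ln m}$. Here $\sigma$ is uniform, and the bits of $\xi$ are independently $1$ with probability $1/\ln m$.

Assumptions of this kind originate with Alekhnovich (2003). Ours follows, by adding noise and deleting rows, from the sub-exponential version with polynomial stretch used in cryptography (see Ragavan, Vafa, & Vaikuntanathan, 2024). It asks only that some distribution of matrices be hard. It does not assert hardness for every expander, a claim against which Błasiok et al. (2026) give counterexamples.

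We fix the constants and parameters
$$c=\frac1{200\,d\ln(dd')},\qquad D=\exp(\ell^{1/2-6c}).$$
Two distributions are *indistinguishable* if circuits of size $n^{O(1)}$ have advantage $n^{-\omega(1)}$ between them.

## 3. The capacity of a counting rule

For $\nu\ge0$ and $a>0$ let
$$\Phi(\nu,a)=\nu\ln(\nu/a)-\nu+a=\sup_{\alpha>0}\,[\nu\ln\alpha-a(\alpha-1)].$$
The supremum also defines $\Phi$ at $a=0$. Let $\bar Y_y$ denote the convex hull of $Y_y$.

**Definition 2** For a probability vector $\lambda$ on $\{1,\dots,q\}$, put
$$\Gamma(\lambda)=\inf_{a\in(0,\infty)^q}\ \max_{y\in\{0,1\}}\ \min_{\nu\in\bar Y_y}\ \sum_j\lambda_j\Phi(\nu_j,a_j).$$
The *capacity* of the rule is $\Gamma=\sup_\lambda\Gamma(\lambda)$.

If the two hulls meet, then $\Gamma=0$. Otherwise the rule is linearly separable, and $\Gamma>0$ because $\Phi(\nu,a)\ge(\sqrt\nu-\sqrt a)^2$.

**Theorem 1** *Fix a counting rule of capacity $\Gamma$, and fix $\varepsilon>0$.*

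*(a) If $\varepsilon<\Gamma$, some efficient learner makes at most $k\ln(n/k)/(\Gamma-\varepsilon)$ mistakes.*

*(b) Under Assumption 1, for admissible $k$ and large $n$, every efficient learner can be forced to make at least $k\ln(n/k)/(\Gamma+\varepsilon)$ mistakes.*

We prove (a) now and (b) in Section 7. Choose $\lambda$ with $\Gamma(\lambda)>\Gamma-\varepsilon/2$, and ignore the types with $\lambda_j=0$. Define
$$\operatorname{gain}(\alpha,a,\nu)=\sum_j\lambda_j[\nu_j\ln\alpha_j-a_j(\alpha_j-1)].$$

**Algorithm 1 (WINNOW with types)**

The algorithm keeps a weight $w_{j,i}$ for each type $j$ and attribute $i$, initially $k/n$. Given $x$, it computes $a_j=\sum_iw_{j,i}x_i$. From a fixed finite menu it selects a pair $(y,\alpha)$ such that $\operatorname{gain}(\alpha,a,\nu)\ge\Gamma-\varepsilon$ for all $\nu\in Y_y$, and it predicts $1-y$. After a mistake it multiplies $w_{j,i}$ by $\alpha_j$ whenever $x_i=1$.

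PROOF OF THEOREM 1(a): We first construct the menu. The gain is concave in $\alpha$ and affine in $\nu$. By the minimax theorem,
$$\sup_\alpha\min_{\nu\in\bar Y_y}\operatorname{gain}(\alpha,a,\nu)=\min_{\nu\in\bar Y_y}\sum_j\lambda_j\Phi(\nu_j,a_j).$$
For every $a\ge0$ this is at least $\Gamma(\lambda)$ for some $y$. Zero coordinates cause no difficulty, since $\Phi(\nu,0)$ is infinite for $\nu>0$ and $\Phi(0,a)=a$.

Hence each $a$ has a pair $(y,\alpha)$, with $\alpha$ rational, whose gain exceeds $\Gamma-\varepsilon/2$ in a neighborhood of $a$. Finitely many pairs serve any bounded box. Outside a large box some $a_j$ is large, and it suffices to take $\alpha_j=1/2$ and the other multipliers equal to $1$. The slack $\varepsilon/2$ allows the selection to be made with fixed precision.

Now consider the potential
$$\sum_j\lambda_j\Big[\sum_iw_{j,i}-\sum_{i\in S_j}(1+\ln w_{j,i})\Big].\tag{1}$$
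It starts at $k\ln(n/k)$ and is never negative. At a mistake the true count vector $\nu$ lies in $Y_y$, and the potential falls by $\operatorname{gain}(\alpha,a,\nu)\ge\Gamma-\varepsilon$. ■

## 4. Pseudorandom guesses

Suppose each vertex $v$ of a hypergraph carries a string $z(v)\in\{0,1\}^L$, and each edge $e$ carries a *guess* $g(e,v)\in\{0,1\}^L$ for each of its vertices. The edge is *correct* if $g(e,v)=z(v)$ for all $v\in e$. Repeated edges are allowed.

**Theorem 2** *Under Assumption 1 there are integers $\rho,N,m$ with*
$$\rho\le\ell^{0.1},\qquad \rho\exp(\ell^{0.6})\le N\le\exp(2\ell^{0.85}),\qquad m\le DN,$$
*for which the following holds. For all $K\le\ell^c$ and $L\le\ell^{1/2+2c}/\rho$ there is a random triple $(\mathcal H,z,g)$, where $\mathcal H$ has $N$ vertices and $m$ edges of size $\rho$, each edge having one of $K$ colors, such that:*

*(i) $(\mathcal H,g)$ is indistinguishable from $\mathcal H$ together with independent uniform guesses.*

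*(ii) With probability $1-n^{-\omega(1)}$, all degrees are at most $D$, and for each color the correct edges of that color contain a matching that misses at most $\ell^{-3}N$ vertices.*

We begin with strings of one bit.

**Lemma 1** *Under Assumption 1 there are $\rho\le\ell^{0.1}$, $m\le\exp(2\ell^{0.85})$, a random $\rho$-partite hypergraph with $m$ edges and at most $m\exp(-\ell^{0.7})$ vertices, and a distribution $\chi$ on $\mathbb F_2^\rho$ with*
$$\chi(0)\ge\exp(-\rho\ell^{-10c}),$$
*having the following property. Let $z$ assign uniform bits to the vertices, and draw the masks $\chi_e$ independently from $\chi$. Then, given the hypergraph, the output $(z|_e+\chi_e)_e$ is indistinguishable from uniform.*

PROOF: Put
$$T=\Big\lfloor\frac{\ln\ell}{10\ln(dd')}\Big\rfloor,\qquad m_0=\lceil\exp(\ell^{3/4})\rceil,\qquad m_j=m_{j-1}^{d'},\qquad\eta=\ell^{-3/4}.$$
For $j=0,\dots,T$ we construct a hypergraph with $m_j$ edges and $d^j$ parts. Its mask will be a uniform word of a linear code of dimension $(d-1)^j$, plus independent noise. The noise will vanish with probability at least $(1-\eta)^{d^j-(d-1)^j}$.

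At level $0$ there is one vertex, the code is $\mathbb F_2$, and there is no noise. The output is uniform.

Suppose level $j-1$ has $\rho'$ parts and a code of dimension $t'$, with encoder $G:\mathbb F_2^{t'}\to\mathbb F_2^{\rho'}$. Draw a matrix with $m_j$ rows from Assumption 1. Let row $e$ have its ones in columns $a(e,1),\dots,a(e,d)$.

For each $i\le d$, partition the rows into blocks of size at most $m_{j-1}$ on which $a(e,i)$ is constant. There are at most $m_j/m_{j-1}$ columns, so $2m_j/m_{j-1}$ blocks suffice for each $i$. Give every block its own copy of the old hypergraph, and assign its rows to distinct edges of that copy. Row $e$ has now been assigned $d$ old edges $e_1,\dots,e_d$. Their union is the new edge $e$.

The new mask is
$$(G\psi_1+\xi_1,\ \dots,\ G\psi_d+\xi_d).$$
Here $\xi_1,\dots,\xi_d$ are independent copies of the old noise. The vectors $\psi_i\in\mathbb F_2^{t'}$ are uniform subject to $\sum_i\psi_i=\xi_0$, where $\xi_0$ has independent bits of rate $1/\ln m_j\le\eta$.

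This mask has the required form. The new code is $\{(G\psi_i)_i:\sum_i\psi_i=0\}$, of dimension $(d-1)t'$. The new noise is $(G\xi_0+\xi_1,\xi_2,\dots,\xi_d)$, which vanishes with probability at least $(1-\eta)^{t'+d(\rho'-t')}$.

To prove pseudorandomness, choose a uniform $\sigma(a)\in\mathbb F_2^{t'}$ for each column $a$. In a block with column $a$, write the bit of each vertex $v$ in part $p$ as
$$z(v)=z'(v)+(G\sigma(a))_p.$$
Since $z$ is uniform, $z'$ is uniform and independent of $\sigma$. The output on $e_i$ becomes
$$z'|_{e_i}+G\psi'_{e,i}+\xi_{e,i},\qquad\text{where}\quad\psi'_{e,i}=\psi_{e,i}+\sigma(a(e,i)).$$
The vectors $\psi'_{e,i}$ are uniform subject to
$$\sum_i\psi'_{e,i}=\sum_i\sigma(a(e,i))+\xi_{e,0}.$$
As $e$ varies, the right sides form $t'$ independent LPN strings for the same matrix. Replace them by uniform strings, one at a time. All the $\psi'_{e,i}$ are then independent and uniform. Each block therefore displays part of an independent output of level $j-1$, and we replace these outputs by uniform ones, one block at a time.

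Let $\operatorname{adv}_j(S)$ be the largest advantage of a circuit of size $S$ at level $j$. Fixing the other random choices in each replacement gives, for polynomial $S$,
$$\operatorname{adv}_j(S)\le t'\exp(-\ell^{3/2})+2dm_j\operatorname{adv}_{j-1}(S+n).$$
Since $(dd')^T\le\ell^{0.1}$, we have $\rho=d^T\le\ell^{0.1}$ and $m=m_T\le\exp(2\ell^{0.85})$. Also $\prod_j2dm_j=n^{o(1)}$, so $\operatorname{adv}_T(S)\le n\exp(-\ell^{3/2})$.

The ratio of vertices to edges grows by at most $2d$ per level. It ends at no more than $(2d)^T/m_0\le\exp(-\ell^{0.7})$. Finally,
$$-\rho^{-1}\ln\chi(0)\le(1-1/d)^T+2\eta\le3\ell^{-20c}+2\eta\le\ell^{-10c}.\qquad■$$

PROOF OF THEOREM 2: Take $L$ independent outputs of Lemma 1 on the same hypergraph, and use them as the guesses. An edge is correct when all its $L$ masks vanish. These events are independent and have a common probability of at least $\exp(-\ell^{1/2-8c})$.

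Let $V_0$ be the vertex set, and put $D_0=\lceil D/3\rceil$ and $\gamma=\ell^{-4}$. Split each vertex $v$, of degree $d_v$, into $n_v=\lceil d_v/D_0\rceil$ copies with the same string. Each edge independently chooses a uniform color and a uniform copy of each of its vertices. There are at most $\rho m/D_0+|V_0|$ copies. Add isolated vertices to reach $N=\lceil(1+\gamma)\rho m/D_0\rceil$.

The size bounds and (i) follow from Lemma 1. A copy has expected degree at most $D_0$. By Chernoff's bound, its degree exceeds $D$ with probability at most $\exp(-D_0/3)$.

It remains to find the matchings. Fix the unsplit hypergraph and a color. Call an edge *usable* if it is correct and has that color. This happens with probability $p\ge\exp(-\ell^{1/2-8c})/K$. Put $p_0=(1-\gamma)/D_0$, and note that $p_0\le p(\gamma/2)^\rho$.

Build a matching by examining the edges in order. An edge is *blocked* if, at one of its original vertices, less than a fraction $\gamma/2$ of the copies are still free. An unblocked edge is usable and lands on free copies with probability at least $p_0$. Using an extra coin, accept it with probability exactly $p_0$. This process can be coupled with independent marks of probability $p_0$, so that an edge is accepted exactly when it is marked and unblocked.

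Blocking at $v$ requires more than $(1-\gamma/2)n_v$ earlier marked edges at $v$. Their number has mean at most $(1-\gamma)n_v$ and variance at most $n_v$. By Chebyshev's inequality, blocking at $v$ has probability at most $4D_0/(\gamma^2d_v)$. The expected size of the matching is therefore at least
$$p_0\big(m-4D_0|V_0|/\gamma^2\big)\ge(1-2\gamma)m/D_0.$$

Changing the choices of one edge changes the size of the largest usable matching by at most one. By the bounded differences inequality, that size is at least $(1-3\gamma)m/D_0$, except with probability $\exp(-2\gamma^2m/D_0^2)=n^{-\omega(1)}$. Such a matching misses at most $5\gamma N\le\ell^{-3}N$ vertices. ■

## 5. The adversary

We describe the adversary in terms that do not depend on the target class. Write $\operatorname{kl}(p',p)$ for the relative entropy, in nats, of a bit with mean $p'$ with respect to a bit with mean $p$.

**Definition 3** A *move* consists of maps $\varphi_0,\varphi_1:\{0,1\}^h\to\{0,1\}^K$ and rational numbers $p_1,\dots,p_K\in(0,1)$. Let $p_{y,j}$ be the mean of coordinate $j$ of $\varphi_y$ on a uniform input. When the label is $y$, the move *charges* color $j$ the amount $\operatorname{kl}(p_{y,j},p_j)$.

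A *plan* chooses each move as a function of the preceding labels. It is *stationary* if it always chooses the same move. It has *cost* $\kappa$ if, along every sequence of $u\ge\ell^{1/3}$ labels, each color is charged at most $\kappa u$ in total. It is *small* if $\kappa\le1$ and if $K$, $h$, $1/\kappa$, and the denominators of all the $p_j$ are at most $\ell^c$.

Disjoint sets $S_1,\dots,S_K$ *explain* an example $(x,y)$ if its count vector is a value of the map $\varphi_y$ in some move of the plan.

**Theorem 3** *Suppose Assumption 1 holds, $0<\varepsilon<1/3$ is fixed, and $\min(k,n/k)\ge\exp(\ell^{0.88})$. For every small plan of cost $\kappa$ and every efficient learner, there is a sequence of at least*
$$M=(1-3\varepsilon)\frac{k\ln(n/k)}{K\kappa}$$
*examples on which the learner always errs. The sequence is explained by sets $S_1,\dots,S_K$ of size at most $k/K$ each. These sets lie among the first $n/2$ attributes, and the remaining attributes are always $0$.*

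In this section we treat a base problem with $n^{o(1)}$ attributes, against learners that still have size $n^{O(1)}$. Section 6 completes the proof. Put
$$b=\sqrt\ell,\qquad u=\Big\lfloor\frac b{\kappa\rho}\Big\rfloor,\qquad s=\rho u,$$
$$\Theta=\lceil\exp((1+\varepsilon)b)\rceil,\qquad B=\Theta\lceil\exp(\varepsilon b)\rceil,$$
$$\zeta=\exp(-\varepsilon b/2),\qquad\tau=\exp(-\ell^{1/2-4c}).$$
Then $u\ge\ell^{1/3}$, $s\le b\ell^c$, $2\Theta/B\le\zeta$, and $D\sqrt{\zeta\ell^c}\le\tau$.

Apply Theorem 2 with $L=hu$. Cut each string into $u$ pieces of $h$ bits, written $z(v,i)$ and $g(e,v,i)$. There is one trial for each pair $(v,i)$, and the plan starts afresh at each vertex. Each edge thus takes part in $s$ trials.

For each color, the base problem has $m$ *groups* of $B$ attributes and $Nu$ *patch attributes*. Edge $e$ uses the $e$th group of its own color, and we denote these attributes by $x_{e,1},\dots,x_{e,B}$. In trial $(v,i)$, all groups are zero except those used by edges containing $v$. Each trial has one patch attribute of each color, which is $1$ in that trial only.

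If trial $(v,i)$ has label $y$, the *prescribed bit* of an edge $e\ni v$ of color $j$ is $\varphi_y(g(e,v,i))_j$. An edge is *faithful* if one attribute of its group equals the prescribed bit in all $s$ of its trials.

**Lemma 2** *If the event in Theorem 2(ii) occurs and at most $\ell^{-3}N$ edges are unfaithful, then the examples are explained by sets $S_j$ of attributes of color $j$, each of size at most $(1+1/\ell)N/\rho$.*

PROOF: Delete the unfaithful edges from the matching of color $j$. For each remaining edge, put in $S_j$ an attribute that shows it to be faithful. Since these edges are correct and disjoint, the count in trial $(v,i)$ is $\varphi_y(z(v,i))_j$ whenever $v$ is covered.

At an uncovered vertex, obtain the same count by including the patch attribute when necessary. This adds at most $u(1+\rho)\ell^{-3}N\le N/(\rho\ell)$ attributes. ■

The next lemma says that a single event can hardly depend on a bit whose position is uncertain.

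**Lemma 3** *Let $Q$ be a product distribution on groups of bits, with all means in $[\ell^{-c},1-\ell^{-c}]$. For each group $e$, choose a position $J_e$ with law $\pi_e$ and a random bit $\beta_e$, all independently. For an event $A$, let*
$$F(J,\beta)=Q(A\mid x_{e,J_e}=\beta_e\text{ for all }e).$$
*Then*
$$\mathbb E\,|F(J,\beta)-Q(A)|\le\sum_e\Big(\sqrt{\zeta\ell^c}+\pi_e\{a:\pi_e(a)>\zeta\}\Big).$$

PROOF: Consider one group and a function $f$ with values in $[0,1]$. The functions $f_a(x_a)=\mathbb E_Q[f\mid x_a]-\mathbb E_Qf$ are orthogonal projections of $f$, so $\sum_a\mathbb E_Qf_a^2\le1$.

If $\pi_e(a)\le\zeta$, the probability of choosing position $a$ and bit $\beta$ is at most $\zeta\ell^c\,Q(x_a=\beta)$. By the Cauchy–Schwarz inequality, these positions contribute at most $\sqrt{\zeta\ell^c}$ to $\mathbb E|f_{J_e}(\beta_e)|$. The other positions contribute at most their total probability.

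Now impose the conditions one group at a time, and add the errors. ■

**Algorithm 2 (adversary)**

For each edge the adversary keeps weights $W_{e,1},\dots,W_{e,B}$, initially $1$. Let $Z_e$ be their sum, and let $\pi_e=W_e/Z_e$. It also keeps a position $J_e$, initially uniform. All edges begin *live*. The group of an edge that has been *retired* is zero from then on.

In trial $(v,i)$, consider the live edges containing $v$. Let $Q$ fill their groups with independent bits, of mean $p_j$ in color $j$.

1. Choose $y$ so that the set $A$ of instances on which the learner would predict $1-y$ has $Q(A)\ge1/3$. This choice uses only $\mathcal H$, the past examples, and fresh coins.

2. Let $\beta$ be the vector of prescribed bits. Let $\mu$ be the product law under which $J_e$ has law $\pi_e$ and $\beta_e$ has mean $p_{y,j}$, where $j$ is the color of $e$. With $F$ as in Lemma 3, put $\bar F=\mathbb E_\mu F$. Keep $(J,\beta)$ with probability $\min(1,F(J,\beta)/\bar F)$. Otherwise redraw it from the law proportional to $(F-\bar F)_+\,\mu$.

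3. Draw $x$ from $Q$ conditioned on $A$ and on $x_{e,J_e}=\beta_e$ for all these edges. Present $x$ with label $y$.

4. Multiply $W_{e,a}$ by $p_{y,j}/p_j$ if $x_{e,a}=1$, and by $(1-p_{y,j})/(1-p_j)$ otherwise. Call this factor $\Lambda_{e,a}$. Then set to zero every weight above $\Theta$. If now $Z_e<B/2$, retire $e$. Otherwise, if the weight of $J_e$ was just zeroed, redraw $J_e$ from the new $\pi_e$.

The learner errs in every trial, because $x\in A$. Conditioning on $A$ could reveal information about the positions, and Step 2 cancels this effect exactly.

**Lemma 4** *If all degrees are at most $D$ and the guesses are uniform, then with probability $1-o(1)$ Algorithm 2 leaves at most $\ell^{-3}N$ edges unfaithful.*

PROOF: A live edge has $\max_a\pi_e(a)\le2\Theta/B\le\zeta$. Lemma 3 gives $\mathbb E_\mu|F-Q(A)|\le\tau$, and so $\bar F\ge1/4$.

We claim that, given the past examples, the positions of the live edges are independent with laws $\pi_e$. Suppose this holds before a trial. The pieces $g(e,v,i)$ have not been read before, so $(J,\beta)$ enters Step 2 with law $\mu$. It leaves with law $\mu F/\bar F$. After Step 3, the pair $(J,x)$ therefore has probability
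$$\frac{Q(x)\,1_A(x)}{\bar F}\prod_e\pi_e(J_e)\Lambda_{e,J_e}.\tag{2}$$
Given $x$, the positions are independent, with laws proportional to the multiplied weights. The redrawing in Step 4 restricts each law to the weights that survive. This proves the claim.

It follows that a redrawing occurs in Step 2 with probability
$$\mathbb E_\mu|F-\bar F|/(2\bar F)\le4\tau.$$

Fix an edge $e$. It is faithful unless it is involved in such a redrawing, or the weight of $J_e$ is zeroed, or it is retired.

Until one of these events occurs, $\ln W_{e,J_e}$ is a sum of log-likelihood ratios of prescribed bits. The conditional mean of each term is the charge of the current move. The charges are non-negative and total at most $\rho\kappa u\le b$. Each term lies in $[-h\ln2,\ c\ln\ell]$, an interval of length at most $2\ell^c$. By the maximal Azuma–Hoeffding inequality,
$$\Pr[\text{some partial sum exceeds }\ln\Theta]\le\exp\Big(-\frac{\varepsilon^2b^2}{2s\ell^{2c}}\Big)\le\tau.\tag{3}$$
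Thus the probability that $e$ is ever involved in a redrawing in Step 2, or ever has the weight of $J_e$ zeroed, is at most $5s\tau$.

We turn to retirement. In each of its trials, $Z_e$ is first multiplied by $X_e=\sum_a\pi_e(a)\Lambda_{e,a}$, and then loses some fraction $\phi_e$ through zeroing. Under $Q$ the factors $X_e$ are independent, with mean $1$ and variance at most $\zeta\ell^c$. By (2), the law of $x$ has density at most $4\prod_eX_e$ with respect to $Q$. Hence
$$\mathbb E(1-X_e)_+\le4\,\mathbb E_Q|1-X_e|\le4\tau.$$
Also by (2), $\mathbb E\phi_e$ is the probability that the weight of $J_e$ is zeroed in this trial, which is at most $5s\tau$.

Retirement requires the sum of $(1-X_e)_++\phi_e$ over the trials of $e$ to exceed $1/2$. By Markov's inequality, it has probability at most $2s(4\tau+5s\tau)$.

The expected number of unfaithful edges is therefore $O(DNs^2\tau)=o(\ell^{-3}N)$. Another use of Markov's inequality finishes the proof. ■

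**Lemma 5** *For every efficient learner of the base problem, there are $Nu$ examples on which it always errs and which are explained by sets as in Lemma 2.*

PROOF: We first check that a circuit of size $n^{O(1)}$ can simulate Algorithm 2 on uniform guesses, with error $O(1/n)$ in total variation per trial. The first $u$ moves of the plan form a table of size $n^{o(1)}$. The numbers $Q(A)$, $F(J,\beta)$, and $\bar F$ can be estimated to within $1/n$ by sampling, with exponentially small failure probability. This suffices for Step 1 and for the decision in Step 2.

For the two conditional draws, use rejection sampling with at most $n^2$ attempts. In Step 2, put $w=\mathbb E_\mu(F-\bar F)_+$. A redrawing is needed with probability at most $4w$. If $w\le4/n$, this probability is already $O(1/n)$. Otherwise the sampled law has error $O(1/(nw))$, which again contributes $O(1/n)$. In Step 3, the event $F<1/n$ has probability at most $4/n$ under $\mu F/\bar F$. Outside that event, the attempts fail with exponentially small probability. There are $n^{o(1)}$ trials, so the total error is $o(1)$.

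Consider the test that runs this simulation on $(\mathcal H,g)$ and accepts if the learner always errs and at most $\ell^{-3}N$ edges are unfaithful. Both conditions can be checked without knowing $z$. By Lemma 4, the test accepts uniform guesses with probability $1-o(1)$. By Theorem 2(i), the same holds for the guesses of that theorem. Some accepting run therefore also satisfies Theorem 2(ii), and Lemma 2 applies to it. ■

## 6. A transformation to many attributes

To reach $n$ attributes, we let each new attribute stand for a tuple of base attributes. A concentrator (Pinsker, 1973) keeps the number of tuples small.

**Lemma 6** *Let $G$ and $k_0$ be positive integers, and let $\Delta=2+\lceil\ell\ln(30G)\rceil$. There are subsets $\Sigma_1,\dots,\Sigma_{k_0}$ of $\{1,\dots,Gk_0\}$, each of size at most $G\Delta$, such that the elements of any set of size at most $(1-1/\ell)k_0$ can be assigned to distinct subsets containing them.*

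PROOF: Take $\Delta$ independent uniform $G$-to-one maps onto $\{1,\dots,k_0\}$, and let $\Sigma_i$ be the union of the preimages of $i$. If Hall's condition fails, then for some $a\le(1-1/\ell)k_0$ all the maps send some $a$ elements into one set of $a$ indices. For a given $a$ this has probability at most
$$\binom{Gk_0}a\binom{k_0}a\Big(\frac a{k_0}\Big)^{\Delta a}\le\big(e^2G(1-1/\ell)^{\Delta-2}\big)^a\le3^{-a}.$$
These probabilities sum to less than $1$. ■

PROOF OF THEOREM 3: Apply Lemma 6 with $k_0=\lceil(1+3/\ell)N/\rho\rceil$ and $G=\rho(\lceil D\rceil B+u)$. There are at most $Gk_0$ base attributes of each color, and the sets of Lemma 2 have size at most $(1-1/\ell)k_0$. Also
$$\ln(G\Delta+1)=(1+2\varepsilon+o(1))\,b.$$
Put
$$P=\Big\lfloor\frac k{Kk_0}\Big\rfloor,\qquad T'=\Big\lfloor\frac{\ln(n/2k)}{\ln(G\Delta+1)}\Big\rfloor.$$
Both tend to infinity, by the hypothesis on $k$.

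A new attribute is specified by one of $P$ copies, a color $j$, an index $i\le k_0$, and a tuple $(a_1,\dots,a_{T'})\in(\Sigma_i\cup\{\bot\})^{T'}$. There are at most $n/2$ of these. There is one phase for each copy and each $t\le T'$. During that phase, an attribute of that copy takes the value of base attribute $a_t$ of color $j$, with $\bot$ giving $0$. All other attributes are $0$.

Once the examples of earlier phases are fixed, the learner acts as an efficient learner of the base problem. Its size bound is the same in every phase. Apply Lemma 5 to the phases in turn.

For each phase and color, Lemma 6 assigns the members of the explaining set to distinct indices $i$. Give $\bot$ to the remaining indices. For each copy, color, and index, the assignments over the $T'$ phases form one tuple. The resulting $Pk_0\le k/K$ attributes of each color explain the whole sequence.

Since $\kappa s=(1-o(1))b$, the length of the sequence is
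$$PT'Nu=(1-o(1))\frac{k\rho}{KN}\cdot\frac{\ln(n/k)}{(1+2\varepsilon)b}\cdot Nu\ \ge\ M.\qquad■$$

For stationary plans there is a version in which the examples are chosen without consulting the learner.

**Theorem 4** *Under the hypotheses of Theorem 3, suppose the plan is stationary. Every efficient randomized learner makes at least $(1/2-o(1))M$ expected mistakes on some fixed sequence explained as in that theorem. If it is instead given at most $M/2$ independent random examples, its expected error is at least $1/4-o(1)$ for the uniform distribution on some such sequence.*

PROOF: Use an independent triple $(\mathcal H,z,g)$ in each phase, and choose all labels and positions $J_e$ uniformly. Give $x_{e,J_e}$ its prescribed bit, and fill the rest of each active group according to $Q$. Every edge is faithful. By Lemma 2 and the transformation above, the sequence is explained with probability $1-o(1)$.

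We claim that a learner given any set of the other examples predicts the label of a given instance with probability at most $1/2+o(1)$. By Theorem 2(i), applied one phase at a time, we may take the guesses to be uniform.

Given the hypergraphs and the examples seen, the positions are independent. Their laws $\pi_e$ are proportional to the products $W_{e,a}$ of the factors $\Lambda_{e,a}$, now without zeroing. The ratio $Z_e/B$ is the density of the observed group with respect to its reference law. Therefore $\Pr[Z_e<\Theta/\zeta]\le\Theta/(\zeta B)\le\zeta$. Together with (3), this gives
$$\mathbb E\,\pi_e\{a:\pi_e(a)>\zeta\}=\Pr[\pi_e(J_e)>\zeta]\le\tau+\zeta.$$
Apply Lemma 3 to the event that the learner predicts $1$. Its probabilities under the two labels differ by $O(D\tau)=o(1)$ on average, which proves the claim.

The first assertion follows by summing over the trials. For the second, the index of a random test example is absent from the sample with probability at least $1/2$. ■

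## 7. Lower bounds for particular target classes

It remains to construct plans. We use one device repeatedly. Let $H$ be a power of two. To produce a count of at most $H$, arrange $H$ colors in a cycle and switch on an interval of that length, starting at a uniform position. If the count has mean $\nu$, each color has mean $\nu/H$. With reference probability $a/H$, its charge satisfies
$$H\operatorname{kl}\Big(\frac\nu H,\frac aH\Big)=\Phi(\nu,a)+\Phi(H-\nu,H-a)\le\Phi(\nu,a)+\frac{(\nu-a)^2}{H-a}.\tag{4}$$

PROOF OF THEOREM 1(b): Put $\Gamma'=\Gamma+\varepsilon/4$. For every $\lambda$ there are $\nu^0\in\bar Y_0$, $\nu^1\in\bar Y_1$, and $a>0$ such that
$$\sum_j\lambda_j\Phi(\nu^y_j,a_j)<\Gamma'\qquad\text{for }y=0,1.$$
By continuity we may take $a$ rational and each $\nu^y$ a dyadic convex combination of $Y_y$. By compactness, a finite list of triples $(\nu^0,\nu^1,a)$ serves all $\lambda$.

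Give each type $H$ colors, where $H$ is a large constant power of two. Each triple defines a move. For label $y$, the move draws a vector of $Y_y$ with mean $\nu^y$ and produces its coordinates as intervals. The reference probabilities are $a_j/H$.

The learner influences the labels, so it might try to concentrate the charges on one type. We prevent this by Blackwell's (1956) strategy. Let $U_j$ be the sum of $\Phi(\nu_j^y,a_j)-\Gamma'$ over the moves so far. Choose a triple that serves the $\lambda$ proportional to the positive part $U_+$, or any triple if $U_+=0$.

Whatever the label, the increment $I$ of $U$ is bounded and satisfies $U_+\cdot I\le0$. Hence
$$\|(U+I)_+\|^2\le\|U_++I\|^2\le\|U_+\|^2+O(1).$$
After $u$ moves, every $U_j$ is at most $O(\sqrt u)$. By (4), if $H$ is large enough, the plan is small and has cost $\kappa=(\Gamma+\varepsilon/2)/H$.

Apply Theorem 3 with $qk$ in place of $k$, with $K=qH$, and with a sufficiently small error parameter. Merge the colors of each type, and pad each type to size $k$ with attributes that are always $0$. The resulting target is consistent with at least $k\ln(n/k)/(\Gamma+\varepsilon)$ mistakes. ■

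An $r$-of-$k$ function is $1$ when at least $r$ of $k$ designated attributes are $1$. With $0^0=1$, define
$$\theta_r=\frac{r^r}{e\,(r-1)^{r-1}},\qquad\Gamma_r=\Phi(r,\theta_r)=\Phi(r-1,\theta_r).$$
We have $r-1<\theta_r<r$, and Taylor's formula gives $8(r-1)\le1/\Gamma_r\le8r$. The values of $1/\Gamma_r$ for $r=1,2,3$ are $e$, about $11.73$, and about $19.84$. The number $\Gamma_r$ is the capacity of a Poisson channel with intensities $r-1$ and $r$ (see Wyner, 1988), which explains our terminology.

**Theorem 5** *Suppose Assumption 1 holds and $k$ is admissible. For $1\le r\le\ell^{c/4}$, the best mistake bound of efficient learners of $r$-of-$k$ functions is*
$$(1\pm o(1))\,k\ln(n/k)/\Gamma_r.$$
*For $\ell^{c/4}<r\le k/2+1$, every efficient learner can be forced to make $\Omega(\ell^{c/4}k\ln(n/k))$ mistakes.*

PROOF: For the upper bound, run WINNOW with initial weights $k/n$ and threshold $\theta_r$. Multiply the active weights by $r/\theta_r$ at a promotion, and by $(r-1)/\theta_r$ at a demotion. The potential (1) falls by at least $\Phi(r,\theta_r)$ in the first case and $\Phi(r-1,\theta_r)$ in the second. Rounding $\theta_r$ to a rational number costs a factor $1+o(1)$.

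For the lower bound, let $K=H$ be the largest power of two not exceeding $\ell^{c/2}$. Let $\varphi_y$ produce an interval of length $r-1+y$. Use reference probability $a/H$, where $a$ is $\theta_r$ rounded to a multiple of $1/H$. By (4), we may take
$$K\kappa=\Gamma_r+O(1/H)=(1+o(1))\Gamma_r.$$
The plan is small, so Theorem 3 applies with any fixed $\varepsilon$. Pad the target to size $k$ as before.

For larger $r$, put $r_0=\lfloor\ell^{c/4}\rfloor$. Fix $r-r_0$ spare attributes to $1$ and include them in the target. Then apply the same construction with threshold $r_0$ and with $k-r+r_0\ge k/2$ relevant attributes. ■

Next consider functions that are $1$ when $\sum_i\mu_ix_i\ge R$, where the $\mu_i$ are integers in $[0,R]$ and at most $k$ of them are nonzero. These have separation $\delta=1/R$. Theorem 9 of Littlestone (1988), with threshold $n/k$, bounds the mistakes of WINNOW2 on them by
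$$k\big(8R^2+5R+14R^2\ln(n/k)\big).$$
The halving algorithm makes at most $k\log_2(enR/k)$.

**Theorem 6** *Suppose Assumption 1 holds, $k$ is admissible, and $R$ is an integer with $6\le R\le\ell^{c/4}$. Every efficient learner of these functions can be forced to make $R^2k\ln(n/k)/900$ mistakes.*

PROOF: Let $H$ be the largest power of two with $3H\le R$. There are two families of colors. In the first, color $i$ has weight $i+1$, for $0\le i\le3H-3$. In the second, color $i$ has weight $R-2-i$, for $-1\le i\le3H-3$.

Let $I$ be the sum of three independent uniform elements of $\{0,\dots,H-1\}$. For label $y$, switch on color $I$ of the first family and color $I-y$ of the second. Their total weight is $R-1+y$, as required. As the reference probability of each color, take the larger of its two means. The first family is then never charged.

Let $f(i)=H^3\Pr[I=i]$. We claim that
$$(f(i)-f(i-1))^2\le2\max(f(i),f(i-1)).$$
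For $0\le i<H$, the difference is $i+1$ and $f(i)=(i+1)(i+2)/2$. The upper end is symmetric. In between, the difference has absolute value at most $H$, and $f(i)\ge H^2/2$ by unimodality. This proves the claim.

All reference probabilities are at most $1/H\le1/2$. The inequality $\operatorname{kl}(p',p)\le(p'-p)^2/(p(1-p))$ therefore bounds every charge by $\kappa=4/H^3$. The plan is small. Since $K\le6H$ and $H>R/6$, we have $K\kappa\le864/R^2$. Apply Theorem 3 with $\varepsilon=0.01$. ■

The plans for Theorems 5 and 6 are stationary. By Theorem 4, these lower bounds extend, with the loss of a factor $2+o(1)$, to randomized learners and to the number of random examples needed for expected error below any constant less than $1/4$.

**Example 1** *Exactly one of $k$.* Suppose the target is $1$ when exactly one relevant attribute is active. Let $\varphi_1$ output $01$ or $10$, let $\varphi_0$ output $00$ or $11$, and take $p_1=p_2=1/2$. Nothing is charged, so we may take $\kappa=\ell^{-c}$. Under Assumption 1, for admissible $k$, efficient learners need $\Omega(\ell^ck\ln(n/k))$ mistakes. This class has the same number of members as the class of $k$-literal monotone disjunctions.

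## 8. Conclusion

For a fixed counting rule, a learner with unlimited time needs $O(qk\log(n/k))$ mistakes, whatever the rule says. Under Assumption 1 and for admissible $k$, an efficient learner is governed by a different quantity. To first order, the best it can do is to keep separate evidence about each attribute, as WINNOW does. The capacity measures how much of that evidence one mistake provides. The constant $1.885$ and the factors $r$ and $1/\delta^2$ all arise in this way.

Two ranges remain open. Our bounds are tight only while $r$ and $1/\delta$ are at most a small power of $\ln n$. For the majority of $k$ attributes we rule out $O(k\log(n/k))$ mistakes, but we do not reach WINNOW's order $k^2\log(n/k)$. The limit comes from Lemma 1, where each level raises the size of the hypergraph to a fixed power. We also do not treat very small $k$. For constant $k$ the halving algorithm is efficient, and it would be interesting to know how fast $k$ must grow before the capacity determines the mistake bound.
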